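\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LF}{\Pi_{LF}}

\title{Regulating a Multiproduct Monopolist without Subsidy:\\
A Sharp Welfare Guarantee under\\ Concave Revenue and Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much surplus a regulator can secure when she knows demand, does not know cost, and cannot pay subsidies. For any number of products and any demand system with concave revenue, an explicit \emph{averaging tax} leads every firm with convex cost and no fixed cost to generate at least $\rho^*=0.5388\ldots$ of first-best surplus. The constant is sharp, even with one product, constant marginal cost, and a known prior. In that one-product model, taxes alone attain at least $\rho^*$ of Baron--Myerson welfare for every prior and every weight on profit in $[0,1]$. For each demand system with concave revenue, we also determine exactly which shares can be guaranteed against all convex costs, monotone or not, and we construct the policy that does so at the least rent. Without concave revenue, a menu of price lotteries guarantees more than $0.218$ of first-best surplus in expectation for every vector of constant marginal costs.
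\end{abstract}

\begin{description}
\small
\item[Keywords:] monopoly regulation, no subsidy, multidimensional screening, welfare guarantee
\item[JEL Classification Codes:] L43, L51, D82
\end{description}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A regulator who can pay subsidies does not need to know a monopolist's cost to make it produce efficiently. She can hand the firm the consumer surplus it creates (\citealp{LM79}). Many regulators have neither the legal authority nor the budget to do this. \citet{WZ25} study a regulator who can tax but cannot subsidize. They show that taxes can improve on laissez-faire, and they describe taxes as an imperfect substitute for subsidies. Their analysis leaves open how imperfect the substitute is. Can a ban on subsidies destroy nearly all the gains from trade?

This paper answers the question for a firm that sells any number of products. The products may be substitutes or complements, and the firm privately knows its entire cost function, which is convex and has no fixed component. The regulator knows demand and chooses a nonnegative tax as a function of output. Except in our last result, we assume that revenue is concave, as Wei and Zou do.

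We ask two questions: (i) What can taxes guarantee in every such market? (ii) What is the best guarantee in a given market?

The answer to the first is a constant, $\rho^*=0.5388\ldots$. It is attained by an \emph{averaging tax}. Consumers pay the market-clearing prices. The firm keeps an average of the prices that would clear the market if its output were scaled up or down, with the same distribution of scales in every market. This never requires a subsidy. Whatever its cost function, the firm then generates at least $\rho^*$ of first-best surplus and earns at least $\rho^*$ of its monopoly profit (Proposition~\ref{prop:main}).

No larger share of surplus can be guaranteed, even in the one-product model of Wei and Zou with a known prior. In that model, without a fixed cost, the bound also covers redistributive objectives: for every prior and welfare weight, taxes attain at least $\rho^*$ of the welfare of the \citet{BM82} mechanism (Proposition~\ref{prop:sharp}). Thus the worst-case loss from banning subsidies is about $46\%$. For total surplus, it does not grow when we add products, enrich the private information, or take away the prior. If taxes are banned too, the loss can approach $100\%$.

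The second question is a multidimensional screening problem, and we solve it exactly for the class of all convex costs, including those with negative marginal costs. The least rent compatible with a given guarantee is the value of a deterministic control problem. The guarantee can be met without subsidy if and only if this rent never exceeds monopoly profit (Proposition~\ref{prop:exact}). The same control problem lets us drop concavity of revenue. If marginal costs are constant and the regulator can use price lotteries, she can guarantee more than $0.218$ of first-best surplus in expectation, again for any number of products (Proposition~\ref{prop:general}). We do not claim that this last constant is sharp.

\paragraph{Related Literature}
The closest paper is \citet{WZ25}, which lies between regulation with flexible transfers (\citealp{BM82}) and regulation without transfers (\citealp{AB22}). It characterizes Bayesian optimal policy for one product under conditions on the prior and on demand. We measure what the instrument is worth. Multiproduct regulation without transfers is studied by \citet{AV00}, and multidimensional delegation by \citet{K22}. Among prior-free approaches, \citet{GS25} minimize regret and \citet{BHM25} maximize the ratio of the regulator's payoff to efficient surplus. Both allow payments to the firm. We use the ratio criterion of the latter paper under the restriction of Wei and Zou.

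Our problem is also related to bilateral trade (\citealp{MS83}), with the firm as seller. \citet{DMSW22} showed that a constant share of first-best gains from trade is attainable under budget balance. \citet{LQRW26} proved that the sharp share is $1/2$, and \citet{BCWWX26} extended this to multidimensional additive types. Those results need no concavity, but their mechanisms depend on the priors of both sides. Ours use no prior on cost, let consumers buy at posted prices, and meet both the budget constraint and the guarantee for each cost realization. Guarantees of this kind are known for one product when buyer values have a monotone hazard rate, where laissez-faire suffices (\citealp{BMi16}; \citealp{F22}). Laissez-faire guarantees no positive share under concave revenue alone. \citet{DS26} obtain a guarantee from one side's prior, for a welfare measure that includes the seller's endowment.

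Three of our tools have precedents. Truncated unit-elastic demand is extremal in several pricing problems (\citealp{N03}; \citealp{CS20}). Averaging an objective over rescaled arguments, so that its maximizers have a better guarantee, is used in submodular optimization (\citealp{FW14}; \citealp{ZDCHY22}). Finally, \citet{BCWWX26} recover true types as exponentially weighted averages of virtual types along a Markov chain. The state equation of our control problem is a deterministic form of that relation.

\section{Environment}

A monopolist produces $n\ge1$ goods. Its output $q$ lies in a compact convex set $Q\subset\R^n_+$ that contains $0$ and at least one other point. Its type is a convex cost function $C\colon\R^n\to\R$ with $C(0)=0$, which it observes privately. A \emph{linear type} has $C(q)=c\cdot q$, and we identify it with the vector $c$.

Consumer value $V\colon\R^n_+\to\R$ is continuous and concave, with $V(0)=0$. Inverse demand is $P=\nabla V$, and revenue is $R(q)=q\cdot P(q)$. Formally, we need only that $R$ is continuous, that $R(0)=0$, and that
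\begin{equation}\label{eq:V}
V(q)=\int_0^1 R(sq)\,\frac{ds}{s}.
\end{equation}
Thus $R(sq)/s$ is the derivative of the concave function $s\mapsto V(sq)$. It is nonincreasing in $s$, and so $V\ge R$. First-best surplus and laissez-faire profit are
\[
S(C):=\max_{q\in Q}\,[V(q)-C(q)],\qquad \LF(C):=\max_{q\in Q}\,[R(q)-C(q)].
\]
Both are nonnegative, and on linear types both are convex in $c$.

The regulator chooses a \emph{tax schedule}, a lower semicontinuous function $\tau\colon Q\to[0,\infty]$ with $\tau(0)=0$. Here $\tau(q)$ is the total tax, and an infinite tax is a prohibition. With one product, $\tau(q)/q$ is the unit tax. The firm maximizes $r(q)-C(q)$, where $r:=R-\tau$ is its \emph{retained revenue}. The ban on subsidies is the constraint $r\le R$.

\paragraph{Example}
The \emph{benchmark market} has one product and inverse demand $P_0(q)=\min\{1,1/q\}$. Revenue is $\min\{q,1\}$, and consumer value is
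\[
h(q):=\begin{cases} q, & q\le 1,\\ 1+\log q, & q\ge 1.\end{cases}
\]
Take a marginal cost $c\in(0,1)$ with $1/c\in Q$. The efficient output is $1/c$, so $S(c)=\log(1/c)$. An unregulated firm produces $1$ and generates surplus $1-c$. Its share of first-best surplus tends to zero as $c\to0$.

\paragraph{Timing}
The regulator, who knows $V$ and $Q$, commits to a policy. The firm learns its cost and chooses output. Consumers then buy at the market-clearing prices, and the tax is returned to them as a lump sum.

\paragraph{Regulator's Objective}
Let $W=V(q)-C(q)$ be total surplus and $\Pi=r(q)-C(q)$ be profit. With weight $\alpha\in[0,1]$ on profit, welfare is $W-(1-\alpha)\Pi$. We take $\alpha=1$ except in Proposition~\ref{prop:sharp}(i). A tax schedule \emph{guarantees the share $\rho$} if $W\ge\rho S(C)$ for every type $C$ and every output that is optimal for that type. It then obtains at least $\rho$ of expected first-best surplus under every prior.

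\subsection{Preliminary analysis}

For linear types we also consider direct mechanisms, which may be random. A mechanism assigns to each report $c$, measurably, a lottery over outputs $x\in Q$ and a transfer. Write $q(c):=\E_c[x]$ for mean output, $W(c):=\E_c[V(x)-c\cdot x]$ for expected surplus, and $\Pi(c)$ for expected profit. The constraints are, for all types $c$ and $c'$,
\begin{align}
\Pi(c')&\ge\Pi(c)-q(c)\cdot(c'-c),\tag{IC}\label{IC}\\
\Pi(c)&\ge0,\tag{IR}\label{IR}\\
\Pi(c)&\le\E_c[R(x)-c\cdot x].\tag{NS}\label{NS}
\end{align}
Under \eqref{NS}, the firm can be charged a nonnegative fee and left to keep its sales revenue. Every tax schedule induces a mechanism that satisfies all three constraints.

\begin{asmp}\label{as:concave}
Revenue $R$ is concave on $\R^n_+$.
\end{asmp}

To find a candidate for the best guarantee, return to the benchmark market and ignore the bound on output. Let $\xi_\rho(t)$ be the smallest output at which a firm with marginal cost $t\in(0,1)$ generates the share $\rho$:
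\begin{equation}\label{eq:xi}
h(\xi_\rho(t))-t\,\xi_\rho(t)=\rho\log(1/t),\qquad 0<\xi_\rho(t)<1/t.
\end{equation}
If every type produces at least this much, \eqref{IC} and \eqref{IR} give the zero-cost type a rent of at least $\int_0^1\xi_\rho$. Without subsidy this rent must come out of revenue, which is at most $1$.

\begin{lem}[Benchmark Allocation]\label{lem:xi}
For each $\rho\in(0,1)$, equation \eqref{eq:xi} defines a continuous, strictly decreasing bijection $\xi_\rho\colon(0,1)\to(\rho,\infty)$. If $t_0\in(0,1)$ solves $1-t_0=\rho\log(1/t_0)$, then
\begin{equation}\label{eq:rent}
\int_0^1\xi_\rho(t)\,dt=\rho\int_{t_0}^1\frac{\log(1/t)}{1-t}\,dt+\frac{t_0-t_0^2/2}{1-\rho}.
\end{equation}
Exactly one value of $\rho$ makes this integral equal to $1$, namely $\rho^*=0.5388\ldots$.
\end{lem}

We write $\xi:=\xi_{\rho^*}$. The lemma and the propositions are proved in the Appendix.

\subsection{Discussion}

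For $n=1$, Assumption~\ref{as:concave} follows from the demand assumptions of \citet{WZ25}, once revenue is extended linearly beyond the largest output. In general, the values of $R$ outside $Q$ serve only to write down the tax, and any continuous concave extension will do. The assumption covers, for example, all linear demand systems that come from a concave $V$.

Unlike Wei and Zou, we exclude avoidable fixed costs. Some restriction is necessary. If the fixed cost lies strictly between $\LF(C)$ and $S(C)$, production is efficient but no unsubsidized firm will operate, even under complete information.

We do not require cost to be increasing. This only strengthens Propositions~\ref{prop:main} and~\ref{prop:general}, and Proposition~\ref{prop:sharp} uses only marginal costs in $[0,1]$. It does matter for Proposition~\ref{prop:exact}. If negative marginal costs are ruled out, the condition there remains sufficient, but we do not claim that it is necessary.

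\section{Welfare Guarantees}

We first give one rule that works in every market with concave revenue and show that its guarantee is sharp. We then find the best rule for a given market. Finally, we drop Assumption~\ref{as:concave}.

\subsection{The averaging tax}

\begin{defn}[Averaging Tax]
The \emph{averaging tax} is $\tau^*:=R-r^*$, where
\begin{equation}\label{eq:rstar}
r^*(q):=\int_0^1\xi(t)\,R\!\left(\frac{q}{\xi(t)}\right)dt=q\cdot\int_0^1P\!\left(\frac{q}{\xi(t)}\right)dt.
\end{equation}
\end{defn}

The function $\xi$ was derived as an allocation in one particular market. Here it serves as a distribution of scale factors in an arbitrary market.

\begin{prop}\label{prop:main}
Suppose Assumption~\ref{as:concave} holds, and let $n$ be arbitrary. Then $\tau^*$ is a tax schedule; in particular, $\tau^*\ge0$. For every convex cost function $C$ with $C(0)=0$, every output $q$ that is optimal for the firm under $\tau^*$ satisfies
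\[
V(q)-C(q)\ \ge\ \rho^*S(C)\qquad\text{and}\qquad r^*(q)-C(q)\ \ge\ \rho^*\LF(C).
\]
\end{prop}

The proof compares the firm's choice $q$ with a small move toward $\rho^*x$, where $x$ is efficient. Concavity bounds the gain in retained revenue from below by $\rho^*V(x)$ minus a term that depends only on revenue along the ray through $q$. That term is linear in the revenue curve. Along a ray, a concave revenue curve is a linear function plus a mixture of rescaled benchmark curves. Equation \eqref{eq:xi} makes the term equal to consumer value for each benchmark curve, and hence for every curve.

\paragraph{Economic Interpretation}
Monopoly is most harmful when marginal revenue collapses at a low output while much surplus remains unrealized. A subsidy would reward the firm for expanding past that point. The averaging tax finances the reward out of the firm's own revenue. It takes money where the revenue curve bends and returns it as output grows. The condition $\int_0^1\xi=1$ says that the benchmark market can just afford the required rents. By Jensen's inequality, the same condition makes the tax nonnegative in every market with concave revenue.

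The profit bound gives some protection against fixed costs. An avoidable fixed cost $k<\rho^*\LF(C)$, even a privately known one, does not change the firm's choice. Net surplus is then at least $\rho^*S(C)-k$.

\subsection{The cost of prohibiting subsidies}

Consider now the model of \citet{WZ25} without a fixed cost. There is one product, $Q=[0,q_{max}]$, and marginal cost is drawn from a known distribution $F$ on $[0,1]$. Let $\mathcal W_{BM}$ be the supremum of $\int[W-(1-\alpha)\Pi]\,dF$ over mechanisms that satisfy \eqref{IC} and \eqref{IR}. Let $\mathcal W_{NS}$ be the supremum when \eqref{NS} is imposed as well.

\begin{prop}\label{prop:sharp}
Consider one product, constant marginal cost in $[0,1]$, and no fixed cost.
\begin{itemize}
\item[(i)] Suppose Assumption~\ref{as:concave} holds. Take any mechanism that satisfies \eqref{IC} and \eqref{IR}, with surplus $W^B$ and profit $\Pi^B$. There is a deterministic mechanism that also satisfies \eqref{NS} and has
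\[
W(c)\ge\rho^*W^B(c)\quad\text{and}\quad\Pi(c)\le\rho^*\Pi^B(c)\qquad\text{for all }c\in[0,1].
\]
Hence $\mathcal W_{NS}\ge\rho^*\mathcal W_{BM}$ for every $F$ and every $\alpha\in[0,1]$.
\item[(ii)] Let $\alpha=1$. For every $\varepsilon>0$ there is a market with $\mathcal W_{NS}<(\rho^*+\varepsilon)\mathcal W_{BM}$. It can be chosen with smooth and strictly decreasing $P$, strictly concave revenue, $P(q_{max})=0$, and a smooth positive cost density.
\end{itemize}
\end{prop}

When $\alpha=1$, the schedule $r=V$ attains the first best, so $\mathcal W_{BM}=\int S\,dF$. Part (ii) therefore shows that the surplus guarantee in Proposition~\ref{prop:main} cannot be improved, even by a regulator who knows the prior and can randomize.

\paragraph{Relation to Alternative Regulatory Environments}
No such bound holds if taxes are also banned, so that the regulator can only permit or prohibit outputs. The following example parallels the failure of fixed prices in bilateral trade (\citealp{BD21}). Take the benchmark market with $Q=[0,e^N]$. Let $S(c)=\log(1/c)$ be distributed on $[1,N]$ with $\Pr(S\ge y)=1/y$, so that $\E[S]=1+\log N$.

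A firm that produces at most $1$ generates surplus at most $1$. Revenue is constant above $1$, so the only other output a firm might choose is the smallest permitted one in $[1,e^N]$, say $e^y$. It yields surplus at most $1+y$, and it is chosen only if $ce^y\le1$, that is, $S(c)\ge y$. Expected surplus is therefore at most $1+y\Pr(S\ge y)\le2$. This is a vanishing share of the first best as $N\to\infty$.

\subsection{The best guarantee in a given market}

The averaging tax is calibrated to the worst market and can be improved in others. To find the best policy for a given market, fix $\rho\in[0,1]$ and $\delta\ge0$, and consider the requirement $W\ge\rho S-\delta$. The case $\delta=0$ asks for a share of the first best. The case $\rho=1$ bounds the regulator's regret.

A \emph{cost path} from $c_0\in\R^n$ consists of a horizon $T\in[0,\infty)$, a bounded piecewise continuous control $p\colon[0,T]\to\R^n$, and the solution of $\dot c=p-c$ with $c(0)=c_0$:
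\begin{equation}\label{eq:path}
c(t)=e^{-t}c_0+\int_0^te^{s-t}p(s)\,ds.
\end{equation}
Taking the supremum over all cost paths from $c_0$, define
\begin{equation}\label{eq:U}
U(c_0):=\sup\int_0^T\big[\rho S(c(t))-\delta-S(p(t))\big]\,dt.
\end{equation}

\begin{prop}\label{prop:exact}
Suppose Assumption~\ref{as:concave} holds, and let $n$ be arbitrary. The following are equivalent.
\begin{itemize}
\item[(a)] Some tax schedule yields $W\ge\rho S(C)-\delta$ at every optimal output of every convex type $C$ with $C(0)=0$.
\item[(b)] Some mechanism on all linear types $c\in\R^n$ satisfies \eqref{IC}, \eqref{IR}, \eqref{NS}, and $W\ge\rho S-\delta$.
\item[(c)] $U(c)\le\LF(c)$ for all $c\in\R^n$.
\end{itemize}
When they hold, (a) is achieved by the retained revenue $r(q)=\inf_{c\in\R^n}[U(c)+c\cdot q]$. This schedule gives each linear type $c$ the profit $U(c)$. No mechanism on $\R^n$ that satisfies \eqref{IC}, \eqref{IR}, and $W\ge\rho S-\delta$ gives any type less, even if it uses subsidies.
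\end{prop}

In particular, the largest share that can be guaranteed in a given market is
\begin{equation}\label{eq:best}
\inf\ \frac{\LF(c_0)+\int_0^TS(p(t))\,dt}{\int_0^TS(c(t))\,dt},
\end{equation}
where the infimum is over all $c_0$ and all cost paths from $c_0$ with a positive denominator.

\paragraph{Economic Interpretation}
A cost path is a chain of types, each of which can imitate the next, and $p=c+\dot c$ is the virtual cost along the chain. Output required of later types creates rent for the first type. That rent can be paid without subsidy only if it does not exceed the first type's monopoly profit.

The usual difficulty in multidimensional screening is that a rent function built from local incentive constraints need not be convex, and so may violate global ones (\citealp{RC98}). That difficulty does not arise here. For a fixed control, $c(t)$ is affine in $c_0$, so $U$ is a supremum of convex functions. The constraints along single chains are therefore the only obstacle to a guarantee.

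\paragraph{Linear Demand}
Let $V(q)=a\cdot q-\frac12q^\top Mq$, with $M$ symmetric and positive definite. Direct calculation gives
\[
\nabla R(q)\cdot\left(\tfrac34x-q\right)-\tfrac34V(x)+V(q)=\tfrac32\left(q-\tfrac x2\right)^{\!\top}M\left(q-\tfrac x2\right)\ge0.
\]
By Step 2 of the proof of Proposition~\ref{prop:main}, with $R$ in place of $r^*$, laissez-faire guarantees the share $3/4$. Conversely, fix a nonzero $x\in Q$ and take the path $c(t)=a-e^{-t/2}Mx$, whose control is $p(t)=a-\frac12e^{-t/2}Mx$. Then
\[
S(c(t))=e^{-t}S(c_0),\qquad S(p(t))=\tfrac14S(c(t)),\qquad \LF(c_0)=\tfrac12S(c_0),
\]
so the ratio in \eqref{eq:best} tends to $3/4$ as $T\to\infty$. Laissez-faire thus has the best guaranteed share in every such linear demand system. The case for intervention that Wei and Zou find under linear demand rests on the regulator's knowledge of the cost distribution.

\subsection{Demand without concave revenue}

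Without Assumption~\ref{as:concave}, the averaging tax may be negative. A guarantee that is independent of the number of products survives if the regulator can randomize.

\begin{prop}\label{prop:general}
Let $n$ be arbitrary, let $V$ be concave with continuous revenue as in \eqref{eq:V}, and do not impose Assumption~\ref{as:concave}. There is a random mechanism on all linear types $c\in\R^n$, depending only on $V$ and $Q$, that satisfies \eqref{IC}, \eqref{IR}, \eqref{NS}, and
\[
W(c)\ge\frac{S(c)}{K}\quad\text{for all }c,\qquad\text{where }K:=\frac{11+\pi^2}{6}+\log3<4.58.
\]
\end{prop}

The firm selects a lottery from a menu and pays a nonnegative fee. It then supplies the drawn output at market-clearing prices and keeps the revenue. The regulator never pays the firm. Participation and the guarantee hold in expectation over the lottery, so the firm may lose money on some draws.

\section{Conclusion}

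Under concave revenue and convex cost without a fixed component, a ban on subsidies costs at most the share $1-\rho^*\approx0.461$ of first-best surplus. The worst case already occurs with one product and a known prior, and one explicit tax rule meets the bound in all markets. In a given market, the attainable guarantees against all convex costs are found by comparing the value of a control problem with monopoly profit.

Several questions remain open. We have shown that $\rho^*$ is sharp only for $\alpha=1$, and our comparison with flexible transfers for $\alpha<1$ covers only one product. We do not know the best constant in Proposition~\ref{prop:general}. Large fixed costs call for a different benchmark, since the first best may then be out of reach even under complete information.

\appendix

\section{Proof of Lemma \ref{lem:xi}}

Fix $t\in(0,1)$. The function $x\mapsto h(x)-tx$ is concave and continuously differentiable. It increases strictly from $0$ to $\log(1/t)$ on $[0,1/t]$, and it is not affine there. Hence \eqref{eq:xi} has a unique solution, and $\xi_\rho(t)<\rho/t$. The implicit function theorem gives
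\[
[h'(\xi_\rho)-t]\,\xi_\rho'=\xi_\rho-\rho/t<0,
\]
so $\xi_\rho$ is continuous and strictly decreasing. Since $h(\xi_\rho)\ge\rho\log(1/t)$, it tends to $\infty$ as $t\to0$.

The function $(1-t)/\log(1/t)$ increases from $0$ to $1$ on $(0,1)$. So $t_0$ is well defined, and $\xi_\rho(t)\le1$ exactly when $t\ge t_0$. On that range $\xi_\rho(t)=\rho\log(1/t)/(1-t)$, which tends to $\rho$ as $t\to1$. This gives the first term of \eqref{eq:rent}. For $t<t_0$, put $u=t\xi_\rho(t)<1$. Then \eqref{eq:xi} reads $(1-\rho)\log t=1+\log u-u$. Thus $u$ increases from $0$ to $t_0$, and $\xi_\rho\,dt=(1-u)\,du/(1-\rho)$. This gives the second term.

The integral is strictly increasing in $\rho$, because $\xi_\rho(t)$ is. By \eqref{eq:rent} it is continuous, tends to $0$ as $\rho\to0$, and tends to $\infty$ as $\rho\to1$. So $\rho^*$ exists and is unique. Numerically, $t_0=0.2474$ gives $\rho\approx0.53882$ and an integral of about $0.99991$, while $t_0=0.2475$ gives $\rho\approx0.53891$ and about $1.00014$. \qed

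\section{Proofs of Propositions \ref{prop:main} and \ref{prop:sharp}}

In this appendix $\rho=\rho^*$, and Assumption~\ref{as:concave} holds. For a finite concave function $g$ on $\R^n_+$, let $g'(y;d)\in(-\infty,\infty]$ be its one-sided derivative at $y$ in a feasible direction $d$. It is the increasing limit of the difference quotients, and it is positively homogeneous and superadditive in $d$.

\begin{lem}\label{lem:basic}
The function $r^*$ is concave and upper semicontinuous, and $\rho R(q/\rho)\le r^*(q)\le R(q)$ for all $q\in\R^n_+$.
\end{lem}

\begin{proof}
Since $\xi>\rho$ and $R(sq)/s$ is nonincreasing in $s$, the integrand in \eqref{eq:rstar} is at least $\rho R(q/\rho)$. The measure $\xi(t)\,dt$ is a probability measure under which $q/\xi(t)$ has mean $q$, so Jensen's inequality gives $r^*(q)\le R(q)$. Concavity is inherited from $R$. Finally, $R$ has an affine majorant $a+b\cdot q$, so the integrand is at most $a\xi(t)+b\cdot q$. Fatou's lemma then gives upper semicontinuity.
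\end{proof}

The next inequality is the main step.

\begin{lem}\label{lem:key}
For all $q,x\in\R^n_+$,
\[
(r^*)'(q;\rho x-q)\ \ge\ \rho V(x)-V(q).
\]
\end{lem}

\begin{proof}
Let $d:=\rho x-q$, $s(t):=1/\xi(t)$, and $\varphi(s):=R(sq)$. By Lemma~\ref{lem:xi}, $s(\cdot)$ is an increasing bijection from $(0,1)$ to $(0,1/\rho)$. The difference quotients of the integrand in \eqref{eq:rstar} are integrable by Lemma~\ref{lem:basic}. Monotone convergence therefore gives
\[
(r^*)'(q;d)=\int_0^1R'(s(t)q;d)\,dt.
\]

The concave function $\varphi$ is differentiable at $s=s(t)$ for all but countably many $t$. For such $t$, split $d$ into two directions that are feasible at $sq$:
\[
d=\frac{\rho}{t}\,(tx-sq)+\left(\frac{\rho s}{t}-1\right)q.
\]
Concavity gives $R'(sq;tx-sq)\ge R(tx)-\varphi(s)$. Also $R'(sq;\lambda q)=\lambda\varphi'(s)$ for every real $\lambda$. By superadditivity,
\[
R'(sq;d)\ \ge\ \frac{\rho}{t}R(tx)-\left\{\frac{\rho}{t}\big[\varphi(s)-s\varphi'(s)\big]+\varphi'(s)\right\}.
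\]
By \eqref{eq:V}, the first term integrates to $\rho V(x)$. It remains to show that
\begin{equation}\label{eq:identity}
\int_0^1\left\{\frac{\rho}{t}\big[\varphi(s(t))-s(t)\varphi'(s(t))\big]+\varphi'(s(t))\right\}dt=\int_0^1\varphi(s)\,\frac{ds}{s},
\end{equation}
since the right-hand side is $V(q)$.

The function $\varphi$ is continuous and concave on $[0,\infty)$, with $\varphi(0)=0$. Let $b$ be its left derivative at $1/\rho$, and let $m$ be the nonnegative measure $-\varphi''$ on $(0,1/\rho)$. Then
\[
\varphi(s)=bs+\int\min\{s,a\}\,dm(a)\qquad\text{for }s\in[0,1/\rho].
\]
At points of differentiability, $\varphi'(s)=b+m((s,1/\rho))$ and $\varphi(s)-s\varphi'(s)=\int_{(0,s]}a\,dm(a)$. Define $t_a$ by $\xi(t_a)=1/a$, so that $s(t)<a$ exactly when $t<t_a$. By Tonelli's theorem, the left-hand side of \eqref{eq:identity} equals
\[
b+\int\big[\rho a\log(1/t_a)+t_a\big]\,dm(a)=b+\int a\,h(1/a)\,dm(a),
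\]
where the equality is \eqref{eq:xi} at $t_a$, multiplied by $a$. Since $\int_0^1\min\{s,a\}\,ds/s=a\,h(1/a)$ for every $a>0$, this is also the right-hand side of \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Step 1: feasibility.} By Lemma~\ref{lem:basic}, $\tau^*$ is nonnegative and lower semicontinuous, and $\tau^*(0)=0$. Every type has an optimal output because $Q$ is compact.

\emph{Step 2: surplus.} Let $q$ be optimal for $C$, and let $x\in Q$. For $\varepsilon\in(0,1]$, the output $q_\varepsilon:=(1-\varepsilon)q+\varepsilon\rho x$ lies in $Q$. Optimality of $q$, convexity of $C$, and $C(0)=0$ give
\[
r^*(q_\varepsilon)-r^*(q)\le C(q_\varepsilon)-C(q)\le\varepsilon[\rho C(x)-C(q)].
\]
Divide by $\varepsilon$, let $\varepsilon\to0$, and apply Lemma~\ref{lem:key}. We obtain $\rho V(x)-V(q)\le\rho C(x)-C(q)$, that is,
\[
V(q)-C(q)\ge\rho[V(x)-C(x)].
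\]
Taking $x$ to be efficient proves the surplus bound.

\emph{Step 3: profit.} Let $x$ be a laissez-faire output. By producing $\rho x$, the firm earns $r^*(\rho x)-C(\rho x)\ge\rho R(x)-\rho C(x)=\rho\LF(C)$, using Lemma~\ref{lem:basic}.
\end{proof}

With one product and types in $[0,1]$, \eqref{IC} holds if and only if $q(\cdot)$ is nonincreasing and $\Pi(c)=\Pi(1)+\int_c^1q(z)\,dz$. We use this standard fact in both parts of the next proof.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{Part (i).} Let $q^B$ be the mean output of the given mechanism. Let $q^*(c)$ be an optimal output of type $c$ under the averaging tax. Both are nonincreasing. Define
\[
q(c):=\min\{q^*(c),\rho q^B(c)\},\qquad\Pi(c):=\int_c^1q(z)\,dz.
\]
This mechanism satisfies \eqref{IC} and \eqref{IR}, and $\Pi\le\rho\Pi^B$. If $q(c)=q^*(c)$, then $W(c)\ge\rho S(c)\ge\rho W^B(c)$ by Proposition~\ref{prop:main}. Otherwise, concavity of $V$ gives $W(c)\ge\rho[V(q^B(c))-cq^B(c)]\ge\rho W^B(c)$.

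To check \eqref{NS}, fix $c$ and put $y:=q(c)$. Let $\Psi(z):=\max_{0\le x\le y}[r^*(x)-zx]\ge0$. Since $r^*$ is concave, $\min\{q^*(z),y\}$ is a maximizer. It equals $y$ at $z=c$, and it is at least $q(z)$ for $z\ge c$. The envelope formula gives
\[
R(y)-cy\ \ge\ r^*(y)-cy=\Psi(c)=\Psi(1)+\int_c^1\min\{q^*(z),y\}\,dz\ \ge\ \Pi(c).
\]
The welfare comparison follows because $W-(1-\alpha)\Pi\ge\rho[W^B-(1-\alpha)\Pi^B]$ for each type.

\emph{Part (ii).} Consider any inverse demand $P\le P_0$, so that $V\le h$ and $R\le1$. Define
\[
\omega(c):=\frac{1}{P_0(\xi(c))-c},
\]
which is positive and continuous on $(0,1)$. The tangent to $h$ at $\xi(c)$, together with \eqref{eq:xi}, gives
\[
V(x)-cx\le h(x)-cx\le\rho\log(1/c)+\frac{x-\xi(c)}{\omega(c)}\qquad\text{for all }x\in Q.
\]
Any mechanism that satisfies \eqref{IC}, \eqref{IR}, and \eqref{NS} has $\int_0^1q\le\Pi(0)\le1$. Hence, on $I:=[\eta,1-\eta]$,
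\[
\int_I\omega W\,dc\le\rho\int_I\omega\log(1/c)\,dc+1-\int_I\xi\,dc.
\]
As $\eta\to0$, the term $1-\int_I\xi$ vanishes while $\int_I\omega\log(1/c)$ increases. So we can fix $\eta$, independently of $P$ and of the mechanism, such that
\[
\int_I\omega W\,dc\le\left(\rho+\frac{\varepsilon}{3}\right)\int_I\omega\log(1/c)\,dc.
\]

For an integer $j\ge2$, take $q_{max}=j$ and
\[
P_j(q):=(1+q^j)^{-1/j}-(1+j^j)^{-1/j}.
\]
This function is smooth, strictly decreasing, zero at $q_{max}$, and at most $P_0$. Marginal revenue is $(1+q^j)^{-1-1/j}$ minus a constant, so revenue is strictly concave. As $j\to\infty$, $P_j\to P_0$ uniformly on bounded sets, so first-best surplus converges to $\log(1/c)$ uniformly on $I$. Fix $j$ so large that every feasible mechanism has $\int_I\omega W\le(\rho+2\varepsilon/3)\int_I\omega S$.

This proves the claim for the density proportional to $\omega$ on $I$ and zero elsewhere. Since $|W|\le j$ and $S\le j$ for all mechanisms, the claim also holds for every smooth positive density that is close enough to this one in $L^1$.
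\end{proof}

\section{Proofs of Propositions \ref{prop:exact} and \ref{prop:general}}

We use two facts from convex analysis (\citealp{R70}, Theorems 12.2 and 23.8). First, a closed proper convex function equals its biconjugate. In particular,
\begin{equation}\label{eq:conj}
\inf_{z\in\R^n}[S(z)+z\cdot q]=\begin{cases}V(q),&q\in Q,\\-\infty,&q\notin Q.\end{cases}
\end{equation}
Under Assumption~\ref{as:concave}, the same holds with $\LF$ and $R$ in place of $S$ and $V$. Second, the subdifferential of the sum of two proper convex functions is the sum of their subdifferentials if one of them is finite on $\R^n$.

The two lemmas in this appendix do not use Assumption~\ref{as:concave}.

\begin{lem}\label{lem:U}
Let $U$ be defined by \eqref{eq:U}.
\begin{itemize}
\item[(i)] Every mechanism on $\R^n$ that satisfies \eqref{IC}, \eqref{IR}, and $W\ge\rho S-\delta$ has $\Pi\ge U$.
\item[(ii)] $U$ is nonnegative and convex. If it is finite everywhere and $-q\in\partial U(c)$, then
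\begin{equation}\label{eq:HJ}
q\cdot(z-c)\ge\rho S(c)-\delta-S(z)\qquad\text{for all }z\in\R^n.
\end{equation}
Consequently $q\in Q$ and $V(q)-c\cdot q\ge\rho S(c)-\delta$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Fix a cost path. Since $Q$ is bounded, \eqref{IC} makes $t\mapsto\Pi(c(t))$ Lipschitz. It also says that $s\mapsto\Pi(c(s))+q(c(t))\cdot c(s)$ is minimized at $s=t$. So for almost every $t$, writing $c=c(t)$ and $p=p(t)$,
\[
-\frac{d}{dt}\Pi(c(t))=q(c)\cdot(p-c)=W(c)-\E_c[V(x)-p\cdot x]\ge\rho S(c)-\delta-S(p).
\]
Integrate over $[0,T]$, use $\Pi(c(T))\ge0$, and take the supremum over paths.

(ii) The choice $T=0$ gives $U\ge0$. For fixed $T$ and $p$, the state \eqref{eq:path} is affine in $c_0$, and $S$ is convex. So $U$ is a supremum of convex functions.

Now start from $c$, use the constant control $z$ for a time $\varepsilon$, and continue with any path. This shows that
\[
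U(c)\ge\int_0^\varepsilon[\rho S(c(t))-\delta-S(z)]\,dt+U\big(c+(1-e^{-\varepsilon})(z-c)\big).
\]
The last term is at least $U(c)-(1-e^{-\varepsilon})\,q\cdot(z-c)$. Cancel $U(c)$, divide by $\varepsilon$, and let $\varepsilon\to0$ to get \eqref{eq:HJ}. It implies $\inf_z[S(z)+z\cdot q]\ge c\cdot q+\rho S(c)-\delta$, and \eqref{eq:conj} gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
A tax schedule induces a mechanism, so (a) implies (b). Under (b), Lemma~\ref{lem:U}(i) and \eqref{NS} give $U\le\Pi\le\LF$, which is (c).

Assume (c), and let $r(q):=\inf_c[U(c)+c\cdot q]$ for $q\in\R^n$. This function is concave and upper semicontinuous. Since $U\le\LF$, the revenue version of \eqref{eq:conj} gives $r\le R$ on $Q$ and $r=-\infty$ off $Q$. Since $U\ge0$, we have $r(0)\ge0$, and hence $r(0)=0$. So $R-r$ is a tax schedule. By biconjugacy, $\max_q[r(q)-c\cdot q]=U(c)$.

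Let $q$ be optimal for a convex type $C$. By the sum rule, there is a $c\in\partial C(q)$ such that $q$ also maximizes $r(x)-c\cdot x$. Then $-q\in\partial U(c)$, and Lemma~\ref{lem:U}(ii) gives $V(q)-c\cdot q\ge\rho S(c)-\delta$. Put $\Delta:=c\cdot q-C(q)$. The subgradient inequality says that $C(x)\ge c\cdot x-\Delta$ for all $x$. Taking $x=0$ shows that $\Delta\ge0$, and taking $x$ efficient for $C$ shows that $S(C)\le S(c)+\Delta$. Therefore
\[
V(q)-C(q)\ge\rho S(c)-\delta+\Delta\ge\rho S(C)-\delta.
\]
This proves (a). The minimality of $U$ is Lemma~\ref{lem:U}(i).
\end{proof}

For Proposition~\ref{prop:general} we need to bound $U$ without concave revenue. Put
\[
A:=\frac52,\qquad B:=\frac{\pi^2}{6}+\log3-\frac23,\qquad\text{so that }A+B=K.
\]

\begin{lem}\label{lem:path}
Every cost path satisfies
\[
\int_0^TS(c(t))\,dt\le A\int_0^TS(p(t))\,dt+B\,\LF(c_0).
\]
\end{lem}

\begin{proof}
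Write $L:=\LF(c_0)$. We first show that, for all $z\in\R^n$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:log}
S(c_0+\theta(z-c_0))\le S(z)+L\log(1/\theta).
\end{equation}
For $x\in Q$, equation \eqref{eq:V} gives
\[
V(x)-[c_0+\theta(z-c_0)]\cdot x=[V(\theta x)-z\cdot\theta x]+\int_\theta^1[R(sx)-c_0\cdot sx]\,\frac{ds}{s}.
\]
On the right, the first bracket is at most $S(z)$ and the second is at most $L$. Maximizing over $x$ proves \eqref{eq:log}.

For $t>0$ and $s\in[0,t]$, define
\[
w_t(s):=e^{s-t},\qquad\mu_t(s):=w_t(s)+\frac{3e^{s-t}(e^s-1)^2}{(e^t-1)^3}.
\]
Then $\mu_t$ is a probability density on $[0,t]$, and $\mu_t\ge w_t$. By \eqref{eq:path},
\[
c(t)=\int_0^t\mu_t(s)\left[c_0+\frac{w_t(s)}{\mu_t(s)}\,(p(s)-c_0)\right]ds.
\]
Convexity of $S$ and \eqref{eq:log} give
\begin{equation}\label{eq:split}
S(c(t))\le\int_0^t\mu_t(s)S(p(s))\,ds+L\int_0^t\mu_t(s)\log\frac{\mu_t(s)}{w_t(s)}\,ds.
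\end{equation}

We integrate each term over $t$. For the first, $e^{s-t}\le e^t$ implies that, for $s>0$,
\[
\int_s^\infty\mu_t(s)\,dt\le1+3(e^s-1)^2\int_s^\infty\frac{e^t\,dt}{(e^t-1)^3}=\frac52=A.
\]
For the second, substitute $u=(e^s-1)/(e^t-1)$. Then $w_t\,ds=(1-e^{-t})\,du$ and $\mu_t\,ds=(1-e^{-t}+3u^2e^{-t})\,du$. The function $g(y):=y\log y$ is convex, with $g(1)=0$. Hence
\begin{align*}
\int_0^t\mu_t\log\frac{\mu_t}{w_t}\,ds
&=-\log(1-e^{-t})+\int_0^1g(1-e^{-t}+3u^2e^{-t})\,du\\
&\le-\log(1-e^{-t})+e^{-t}\int_0^1g(3u^2)\,du\\
&=-\log(1-e^{-t})+e^{-t}\left(\log3-\tfrac23\right).
\end{align*}
The last expression is positive, and its integral over $t\in(0,\infty)$ is $B$. Since $S\ge0$ and $L\ge0$, integrating \eqref{eq:split} over $[0,T]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
\emph{Step 1: profit and mean output.} Let $U$ be given by \eqref{eq:U} with $\rho=1/A$ and $\delta=0$. Lemma~\ref{lem:path} gives $0\le U\le(B/A)\LF$. Set $\Pi:=(A/K)U$. Fix $c$, and choose $q$ with $-q\in\partial\Pi(c)$. Lemma~\ref{lem:U}(ii) applies to $(K/A)q$. It shows that $(K/A)q\in Q$, and hence $q\in Q$. By \eqref{eq:HJ} and the subgradient inequality, for all $z\in\R^n$,
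\begin{equation}\label{eq:two}
\frac{S(c)}{K}-q\cdot(z-c)\le\frac AK\,S(z),\qquad
\Pi(c)-q\cdot(z-c)\le\Pi(z)\le\frac BK\,\LF(z).
\end{equation}

\emph{Step 2: the lottery.} We claim that some lottery on $Q$ has
\begin{equation}\label{eq:lottery}
\E[x]=q,\qquad\E[V(x)-c\cdot x]\ge S(c)/K,\qquad\E[R(x)-c\cdot x]\ge\Pi(c).
\end{equation}
Suppose not. The convex hull of $\{(x,V(x)-c\cdot x,R(x)-c\cdot x):x\in Q\}$ is compact, and it is disjoint from the closed convex set $\{q\}\times[S(c)/K,\infty)\times[\Pi(c),\infty)$. Strict separation gives $y\in\R^n$ and $\theta,\lambda\ge0$ such that
\[
m:=\max_{x\in Q}\big\{\theta[V(x)-c\cdot x]+\lambda[R(x)-c\cdot x]-y\cdot x\big\}<\theta\,\frac{S(c)}{K}+\lambda\Pi(c)-y\cdot q.
\]
Since $q\in Q$, we cannot have $\theta=\lambda=0$. Normalize $\theta+\lambda=1$ and put $z:=c+y$. Then $m=\max_{x\in Q}[\theta V(x)+\lambda R(x)-z\cdot x]$, and \eqref{eq:two} gives
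\begin{equation}\label{eq:contra}
m<\frac AK\,\theta S(z)+\frac BK\,\lambda\LF(z).
\end{equation}

On the other hand, $V\ge R$ implies $m\ge\LF(z)\ge\lambda\LF(z)$. Next, let $x$ be efficient for $z$. The function $s\mapsto V(sx)-sz\cdot x$ is maximized over $[0,1]$ at $s=1$, so its derivative there, $R(x)-z\cdot x$, is nonnegative. Hence $m\ge\theta S(z)$. Since $A+B=K$, these two bounds contradict \eqref{eq:contra}.

\emph{Step 3: the mechanism.} By Carath\'eodory's theorem, the lottery can be taken to have at most $n+3$ outcomes. Consider the pairs of a type $c$ and such a lottery that satisfy $-\E[x]\in\partial\Pi(c)$ and the two inequalities in \eqref{eq:lottery}. They form a closed set with a nonempty compact section at each $c$, so the lottery can be selected measurably. Charge the report $c$ the fee $\E_c[R(x)-c\cdot x]-\Pi(c)\ge0$. Truthful profit is then $\Pi(c)\ge0$, so \eqref{IR} and \eqref{NS} hold. Condition \eqref{IC} is the subgradient inequality for $\Pi$, and the guarantee is part of \eqref{eq:lottery}.
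\end{proof}

\end{document}
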